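# Exact Gaussian Aggregation with Fixed-Length Messages: Order-Optimal Codes and the Many-Client Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered randomized quantization turns compression error into the Gaussian noise needed for differential privacy, using messages of bounded length. It makes every client's error Gaussian, although only the error of the sum matters. We study how many bits are needed when only the sum must be exact. Each of $B$ clients sends one fixed-length message about an $\ell_2$-clipped update in $\mathbb R^d$, and all clients share randomness with a trusted server. Let $P$ be the per-client signal-to-noise ratio. For all $B$, $d$ and $P$, we show that the optimal length is
$$\Theta\Big(1+d\log(1+P)+d\sqrt{\min\{P,1\}/B}\Big).$$
For $P\le1$, making each client exact requires $\Omega(d\sqrt P)$ bits, so the saving is a factor of order up to $\sqrt B$. For fixed $P$, we also show that the optimal number of bits per coordinate tends to $\frac12\log_2(1+P)$ as $B,d\to\infty$. This rate is necessary even for variable-length schemes that are merely unbiased with the same variance. In this limit, exact Gaussian noise and a hard bit budget can therefore be had together at no cost in rate, which is impossible for a single client.

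**Index Terms:** Distributed learning, communication efficiency, quantization, privacy, channel simulation.

## I. Introduction

A round of private distributed learning clips the clients' updates, sums them and adds Gaussian noise. Compressing the updates normally introduces a second error. Yan, Li, Lan, Wu and Song [1] avoid it with Gaussian layered randomized quantization (Gau-LRQ), in which the quantization error is itself the required noise. They use Wilson's flipped layering [2], which bounds the quantization step from below and so permits fixed-length messages.

Let $S_2$ be the clipping bound, $\sigma^2$ each client's share of the noise variance, and
$$P=\frac{S_2^2}{d\sigma^2}.$$
Large models and strict privacy make $P$ small. For an evenly spread update, the bit count in [1] is then of order $\sqrt P$ per coordinate, before rounding up to whole bits. Variable-length simulators need only about $\frac12\log_2(1+P)=O(P)$ bits per coordinate on average [6], [7], but their messages can be arbitrarily long.

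For one client this quadratic gap cannot be closed (Lemma 8). The learning algorithm, however, never uses an individual decoded update. This leads to our question: ***what does a hard limit on message length cost when only the aggregate error must be exactly Gaussian?***

**Our first result determines the cost up to an absolute constant, for all parameters.** We construct a Gaussian cooperative quantizer (Gau-CQ). Each client answers two yes-or-no questions about each chunk of its update, and the server decodes the answers jointly. For $P\le1$ the length is $O(1+dP+d\sqrt{P/B})$, and no scheme does better (Theorem 1). A hard limit thus costs only a constant factor once $BP\ge1$. This condition says that the root-mean-square noise on the averaged update is at most the clipping bound.

**Our second result finds the exact rate for many clients.** For fixed $P$ and $B,d\to\infty$, the optimal rate is $\frac12\log_2(1+P)$ bits per coordinate (Theorem 2). A single client needs asymptotically at least $\log_2(1+\sqrt P)$.

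Both constructions are non-interactive and work for every clipped input. They have no overflow or failure event. They assume unlimited randomness common to the server and all clients, and exact real arithmetic. As in [1], the server is trusted.

## II. Related Work

Layered quantizers originate in [2], [3] and were applied to private learning in [1], [4], [5]. The Poisson functional representation [6] simulates general channels at nearly optimal expected length. Its private variant [7] does so for the Gaussian mechanism and also gives a local privacy guarantee against the server. See [17] for a survey of point-to-point methods and [18] for a recent simulator with discrete inputs.

The closest work is that of Hegazy, Leluc, Li and Dieuleveut [4], who posed the problem of making only the aggregate error exact. Their aggregate Gaussian mechanism uses global shared randomness and supports secure aggregation, but its random step can be arbitrarily small, so its messages are unbounded. Coordinate subsampling [4], [8] reaches low rates but leaves a non-Gaussian sampling error. Multiple-access channel simulation is studied in [10], [11] with an approximation error allowed. To our knowledge, no exact fixed-length scheme was known to beat the single-client barrier.

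**Table I.** Schemes with an exactly Gaussian sum, for $P\le 1$.

| Method | Fixed length | Bits per client |
|---|---|---|
| Coordinatewise Gau-LRQ [1], [4] | yes | at least $d$ |
| Any scheme that is exact for each client | yes | $\Omega(1+d\sqrt P)$ |
| Poisson representations [6], [7] | no | $\frac d2\log_2(1+P)$ plus logarithmic terms, on average |
| Theorem 1 | yes | $\Theta(1+dP+d\sqrt{P/B})$ |
| Theorem 2 ($P$ fixed, $B,d\to\infty$) | yes | $(1+o(1))\frac d2\log_2(1+P)$ |

Several of our tools have earlier sources. Sampling from a positive power series in an unknown coin bias comes from Bernoulli factories [12], [13]. The envelope lower bound, and the use of a common component of all output laws to absorb rejection-sampling failures, come from zero-error channel simulation [9]. Our second-moment converse is an elementary relative of the converse for the Gaussian CEO problem [14]. Random fingerprints and flows on spanning trees are standard.

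## III. Preliminaries

### A. Exact Gaussian Aggregation

In one round, client $i$ holds a clipped update $\tilde\Delta_i\in\mathbb R^d$ with $\|\tilde\Delta_i\|\le S_2$. The server needs $\sum_i\tilde\Delta_i+\mathcal N(0,B\sigma^2I)$. We put $x_i=\tilde\Delta_i/\sigma$, so that $\|x_i\|^2\le dP$.

**Definition 1 (Exact scheme).** A $b$-bit exact scheme consists of shared randomness $\omega$ independent of the inputs, measurable encoders $M_i=f_i(x_i,\omega)\in\{0,1\}^b$, and a measurable decoder $Y=f_0(M_1,\dots,M_B,\omega)$, such that
$$Y\sim\mathcal N\Big(\sum_{i=1}^Bx_i,\;BI_d\Big)\quad\text{whenever }\|x_i\|^2\le dP\text{ for all }i.\tag{1}$$
The least such $b$ is denoted $b^*(B,d,P)$.

Private coins can be regarded as part of $\omega$. Throughout, $\varphi$ is the standard Gaussian density in the relevant dimension.

### B. Client-Level Privacy

With fresh randomness in every round, an exact scheme produces models with the same joint law as uncompressed training with Gaussian noise. Every privacy guarantee for those models carries over. Such guarantees concern an observer who sees the models but neither $\omega$ nor the messages.

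### C. Layered Quantization and Kashin's Representation

We use two published results.

**Lemma 1 (Flipped layered quantizer; [2], [4, Prop. 2]).** A single client holding $x\in[-\beta,\beta]$ can give the server a sample of $\mathcal N(x,1)$ using shared randomness and at most $2+\beta$ possible messages.

**Lemma 2 (Kashin's representation; see [15]).** There is an absolute constant $\kappa\ge1$ and, for each $d$, a matrix $U\in\mathbb R^{d\times2d}$ with $UU^\top=I_d$, such that every $x\in\mathbb R^d$ equals $Uc$ for some $c$ with $\|c\|_\infty\le\kappa\|x\|/\sqrt d$.

## IV. The Gaussian Cooperative Quantizer

We first obtain an exact Gaussian from sparse random counts. We then deliver the counts with a bounded number of bits.

### A. A Gaussian Sample from Two Counts

**Lemma 3 (Count decoder).** Let $0<A\le1/100$. There are a law $\mu_A$ on $(0,\infty)$ and a randomized map $\mathrm{Dec}$ from pairs of nonnegative integers to $\mathbb R$ with the following properties.

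1. If $\lambda\sim\mu_A$, then $\mathbb Ee^{2\lambda}\le e^{36A}$.
2. Let $|s|\le A$ and $\lambda\sim\mu_A$. Given $\lambda$, let $n^+$ and $n^-$ be independent Poisson variables with means $\lambda(1\pm s/A)/2$. Then $\mathrm{Dec}(n^+,n^-)\sim\mathcal N(s,1)$.

The proof is in Appendix A. Poisson counts add, so the clients can contribute to them separately.

### B. Two Bits per Chunk

Consider $g$ clients with inputs in $[-\alpha,\alpha]^D$, and put $A=g\alpha$. A *rate vector* is $\lambda\in(0,\infty)^D$, with total $\Lambda=\sum_j\lambda_j$. It is *heavy* if $\Lambda>36AD$ and *light* otherwise. A *pattern* is an array $n=(n_j^+,n_j^-)_{j\le D}$ of nonnegative integers. Define
$$\nu_\lambda(n)=e^{-\Lambda/g}\prod_{j,\pm}\frac{(\lambda_j/g)^{n_j^\pm}}{n_j^\pm!},\qquad a(n,x)=\prod_{j,\pm}\Big(\frac{1\pm x_j/\alpha}{2}\Big)^{n_j^\pm}.\tag{2}$$

**Algorithm 1: Gau-CQ on one chunk**

*Shared randomness:*

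1. Draw $\lambda$ from $\mu_A^{\otimes D}$ conditioned on being light. For each client, independently draw a pattern $n_i$ that equals $n\ne0$ with probability $\nu_\lambda(n)$ and is zero otherwise.
2. Independently draw $\lambda'$ from the sub-probability measure $e^{\Lambda}\mathbf 1\{\text{heavy}\}\mu_A^{\otimes D}(d\lambda)$. With the remaining probability, no $\lambda'$ is drawn. If it is drawn, draw independent patterns $n_i'$ from $e^{-\Lambda'/g}\nu_{\lambda'}$.

*On client $i$:*

3. Send two independent bits with means $a(n_i,x_i)$ and $a(n_i',x_i)$. The second bit is zero if there is no $\lambda'$.

*On the server:*

4. If all second bits are one, set $\hat n_i=n_i'$ for every $i$. Otherwise, set $\hat n_i=n_i$ if the first bit of client $i$ is one, and $\hat n_i=0$ if it is zero.
5. For each $j$, independently output $\mathrm{Dec}(\sum_i\hat n_{ij}^+,\sum_i\hat n_{ij}^-)$.

The first bit suffices for light rate vectors. For heavy ones, the server guesses all the patterns and the second bits check the guess. The guess succeeds with probability $e^{-\Lambda}$ whatever the inputs are. Heavy vectors are rare enough to be proposed $e^\Lambda$ times too often, which compensates exactly.

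**Lemma 4 (Two-bit aggregation).** If $g\alpha\le1/100$ and $D\alpha\le1/100$, then Algorithm 1 is well defined and outputs $\mathcal N(\sum_ix_i,I_D)$.

The proof is in Appendix B.

### C. Performance

For small $P$, Gau-CQ applies Lemma 2, divides the clients into groups and the coefficients into chunks, and runs Algorithm 1 on each group and chunk. For larger $P$ it applies Lemma 1 to each coefficient.

**Theorem 1 (Optimal fixed length).** For all integers $B,d\ge1$ and all $P>0$,
$$b^*(B,d,P)=\Theta\Big(1+d\log(1+P)+d\sqrt{\min\{P,1\}/B}\Big),$$
with absolute implied constants. Gau-CQ attains this order. Two bits per client suffice when $d(P+\sqrt{P/B})$ is below an absolute constant.

The upper bound is proved in Appendix C and the lower bound in Appendix G.

**Corollary 1 (Training with Gau-CQ).** Consider $K$ rounds of clipped local SGD with $B$ clients per round and prescribed noise levels $\sigma_1,\dots,\sigma_K$. Put $T=\sum_tBS_2^2/\sigma_t^2$. Using Gau-CQ in every round gives the following.

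- **Privacy.** The released models are exactly as private as under uncompressed Gaussian noise.
- **Communication.** Every run uses $O(KB+T+\sqrt{KdT})$ uplink bits in total.
- **Convergence.** The iterates have the same joint law as the uncompressed noisy iterates, so all convergence bounds for the latter apply.

The first and third statements follow from (1) by induction on the rounds. The second follows by summing Theorem 1 and applying Cauchy–Schwarz.

The quantity $T$ measures the privacy budget. If all $N$ clients participate, the run is $(2\sqrt T/N)$-Gaussian differentially private under replacement of one client [16]. For a constant schedule with $P\le1$, fixed-length schemes that are exact for each client in each round need $\Omega(\sqrt{BKdT})$ bits. Cooperation removes the factor $\sqrt B$ from this term.

## V. Reaching the Shannon Rate

Theorem 1 leaves a constant factor. For many clients we remove it in two steps, working on blocks of a fixed dimension $k$.

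### A. Trading Noise for Bits

A typical Gaussian noise vector can be simulated near the Shannon rate, while an atypical one needs more bits. We give an atypical client a large share of a small common reserve of noise, after which two bits suffice for it.

The reserve rarely runs out. We need this to remain true *given any value of the total error*, even far in the tail, where all clients' errors lean in one direction. To arrange this, a small part of the noise is made public. When the total error is large, this part points nearly the same way, and all clients code that one direction exactly.

**Lemma 5 (Uniform relative approximation).** Fix $\eta\in(0,1/4]$. Let $k$ be sufficiently large in terms of $\eta$, and suppose $\varepsilon_B:=2^ke^{-B/k^4}\le1/2$. There is a scheme, symmetric in the clients, for inputs $x\in\mathbb R^k$ with $\|x\|^2\le k/\eta$, with the following properties.

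1. A client with input $x$ always sends at most $\frac k2\log_2(1+\|x\|^2/k)+2\eta k$ bits. Its message is self-delimiting given the shared randomness.
2. The density of $Y-\sum_ix_i$, divided by that of $\mathcal N(0,(1+2\eta)BI_k)$, lies in $[1-\varepsilon_B,1+\varepsilon_B]$ everywhere.

The proof is in Appendix D.

### B. Removing the Remaining Error

If the server knew the error density, it could repair it by perturbing a final addition of noise.

**Lemma 6 (Repair by a small perturbation).** Let $q$ be the density of $\mathcal N(0,\eta I_k)$. Let $p$ be a probability density with $|p-\varphi|\le\varepsilon\varphi$, where $\varepsilon\le1/2$. There is a function $F$ with $|F|\le C(k,\eta)\varepsilon$ such that, for all $y$ and $y'$ respectively,
$$\int q(y'-y)F(y,y')\,dy'=0,\qquad\int p(y)q(y'-y)\big(1+F(y,y')\big)\,dy=(\varphi*q)(y').$$

The density depends on the unknown inputs. On a finite alphabet it depends only on their histogram. The server does not need to identify that histogram: an unbiased estimate of its indicator is enough. The estimate may be exponentially large in $B$, because the repair is smaller still.

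**Lemma 7 (Exact repair).** Restrict the inputs of Lemma 5 to a finite set $\mathcal A$. For all $B\ge B_0(k,\eta,\mathcal A)$, another $\lceil\log_2(2k^2)\rceil$ bits per client make the error exactly $\mathcal N(0,(1+\eta)(1+2\eta)BI_k)$.

Lemmas 6 and 7 are proved in Appendix E.

**Theorem 2 (Many-client rate).** For every fixed $P>0$,
$$\lim_{\min\{B,d\}\to\infty}\frac{b^*(B,d,P)}{d}=\frac12\log_2(1+P).$$

No relation between $B$ and $d$ is required. The upper bound is proved in Appendix F and the lower bound in Appendix G. The privacy and convergence statements of Corollary 1 hold for this scheme too.

## VI. Discussion

### A. Where the Cost Comes From

**Lemma 8 (Lower bounds).** Every $b$-bit exact scheme satisfies
$$b\ge\frac d2\log_2\frac{1+P}{1+P/(d+1)},\qquad b\ge\frac d2\log_2\frac{2P}{\pi e},\tag{3}$$
and
$$b\ge\frac d5\sqrt{\min\{P,1\}/B}.\tag{4}$$
For $B=1$ it also satisfies $b\ge d\log_2(1+\sqrt P)-O(\log(d+1))$.

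The bounds (3) still hold if $Y$ is only unbiased with mean squared error at most $Bd$, and $b$ bounds each client's expected prefix-free length.

Thus (3) is the cost of accuracy, and (4) is the cost of combining exactness with a hard limit. In (4), a client's update is measured against the noise of the whole aggregate. A scheme that is exact for each client measures it against that client's share, which explains the factor $\sqrt B$.

### B. Limitations

We have not optimized the constants in Theorem 1. Theorem 2 is an existence result: its proof needs a very large number of clients, and its decoder sums over all histograms. We do not determine the leading constant when $P$ tends to zero with $B$. Neither scheme is claimed to support secure aggregation or to protect against a party that knows the shared randomness.

## VII. Conclusion

With global shared randomness, we determined up to an absolute constant the fixed message length needed for exact Gaussian aggregation of $\ell_2$-clipped updates. For fixed signal-to-noise ratio, the optimal rate tends to the Shannon rate as the dimension and the number of clients grow. In that limit, the rate penalty of earlier fixed-length exact quantizers can be avoided entirely by making only the sum Gaussian.

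## Appendix

### A. Proof of Lemma 3

Let $G,G'$ be independent standard normal variables, and put $H=|G|+|G'|$. For $t\ge0$,
$$\mathbb Ee^{t|G|}=2e^{t^2/2}\Pr(G\le t)\le e^{t+t^2/2}.$$
Hence $\mathbb Ee^{tH}\le e^{3t}$ for $0\le t\le1$. Define
$$\mu_A(E)=\frac1Z\,\mathbb E\big[e^{4AH}\mathbf 1\{4AH\in E\}\big],\qquad Z=\mathbb Ee^{4AH}\in[1,2].$$
Then $\mathbb Ee^{2\lambda}\le\mathbb Ee^{12AH}\le e^{36A}$, which is the first claim.

Put $p=(1+s/A)/2$. Averaging over $\lambda$ gives
$$\Pr(n^+=u,\,n^-=v)=\pi_{u+v}\binom{u+v}{u}p^u(1-p)^v,\qquad\pi_m=\frac{\mathbb E(4AH)^m}{Z\,m!}.\tag{5}$$

Write $y_\pm=\max\{\pm y,0\}$, and define nonnegative functions $c_{uv}$ by
$$\sum_{u,v\ge0}c_{uv}(y)z_1^uz_2^v=\varphi(|y|+A)\exp\big(2Ay_+z_1+2Ay_-z_2+2A^2z_1z_2\big).$$
At $(z_1,z_2)=(p,1-p)$ the exponent is $A|y|+sy+(A^2-s^2)/2$. Therefore
$$\varphi(y-s)=\sum_{u,v}c_{uv}(y)p^u(1-p)^v.\tag{6}$$

Let $w_{uv}=\int c_{uv}$, and let $[z^m]$ denote the coefficient of $z^m$. Since $\varphi(|y|+A)\le\varphi(y)$ and $e^{2A^2z^2}=\mathbb Ee^{2AG'z}$, for $m\ge1$ we have
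$$\sum_{u+v=m}w_{uv}\le[z^m]\,\mathbb Ee^{2A(|G|+G')z}\le\frac{\mathbb E(2AH)^m}{m!}=\frac Z{2^m}\pi_m\le\pi_m.$$

On input $(u,v)\ne(0,0)$, the decoder samples from $c_{uv}/w_{uv}$ with probability $w_{uv}/\big(\pi_{u+v}\binom{u+v}u\big)$, which is at most one. In all other cases it samples from $c_{00}/w_{00}$. By (5), its output density agrees with (6), except possibly in the coefficient of $c_{00}$. Both densities integrate to one, so that coefficient agrees too. ∎

### B. Proof of Lemma 4

*The draws are well defined.* The measure $\nu_\lambda$ has total mass $e^{\Lambda/g}$, and $\nu_\lambda(0)=e^{-\Lambda/g}$. For a light vector, $\Lambda/g\le36\alpha D\le0.36$, so the nonzero patterns have mass at most $2\sinh(0.36)<1$. Lemma 3 and Jensen's inequality give $\mathbb E\Lambda\le18AD$, so light vectors have positive probability. Lemma 3 also gives
$$\mathbb E\big[e^\Lambda\mathbf 1\{\text{heavy}\}\big]\le e^{-36AD}\,\mathbb Ee^{2\Lambda}\le1.$$

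*An ideal experiment.* Put $Q_\lambda(n\mid x)=\nu_\lambda(n)a(n,x)$. By (2), this is the law of independent Poisson counts with means $(\lambda_j/g)(1\pm x_j/\alpha)/2$.

Draw $\lambda\sim\mu_A^{\otimes D}$, and then draw independent patterns from $Q_\lambda(\cdot\mid x_i)$. In coordinate $j$, the total counts are conditionally Poisson with means $\lambda_j(1\pm s_j/A)/2$, where $s_j=\sum_ix_{ij}$. Different coordinates are independent. By Lemma 3, step 5 turns these patterns into $\mathcal N(\sum_ix_i,I_D)$.

*The algorithm reproduces the experiment.* On the event that all second bits are one, $(\lambda',\hat n_1,\dots,\hat n_g)$ has sub-probability law
$$e^\Lambda\mathbf 1\{\text{heavy}\}\mu_A^{\otimes D}(d\lambda)\prod_{i=1}^ge^{-\Lambda/g}Q_\lambda(\hat n_i\mid x_i).$$
The exponential factors cancel, leaving exactly the heavy part of the ideal experiment.

The complementary event therefore has probability $\Pr(\text{light})$. It is independent of step 1 and of the first bits. Given a light $\lambda$, the first bits yield independent patterns whose laws agree with $Q_\lambda(\cdot\mid x_i)$ off zero, and hence also at zero. This supplies the light part. ∎

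### C. Proof of the Upper Bound in Theorem 1

By Lemma 2, write $x_i=Uc_i$ with $\|c_i\|_\infty\le\beta:=\kappa\sqrt P$. It suffices to produce $\mathcal N(\sum_ic_i,BI_{2d})$ and multiply by $U$.

If $\beta>1/100$, apply Lemma 1 to every coefficient. This takes $2d\lceil\log_2(2+\beta)\rceil=O(d\log(1+P))$ bits.

Otherwise $P\le1$. Put $g_0=\min\{B,\lfloor(100\beta)^{-2}\rfloor\}$. Divide the clients into $\lceil B/g_0\rceil$ groups of nearly equal size. Each size $g$ lies in $[g_0/4,g_0]$.

A group of size $g$ divides its coefficients by $\sqrt g$, so they are bounded by $\alpha=\beta/\sqrt g$, and $g\alpha\le1/100$. It applies Lemma 4 to chunks of at most $\lfloor1/(100\alpha)\rfloor$ coefficients. The server multiplies the result by $\sqrt g$, obtaining error $\mathcal N(0,gI_{2d})$. The groups use independent randomness, so their errors add to $\mathcal N(0,BI_{2d})$.

There are at most $1+400\alpha d$ chunks, each costing two bits, and
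$$\alpha\le2\beta/\sqrt{g_0}=O\big(P+\sqrt{P/B}\big).$$
If $d(P+\sqrt{P/B})$ is small enough, there is only one chunk. ∎

### D. Proof of Lemma 5

Put $R=\sqrt{k/\eta}$ and $m=k-1$.

**Step 1: an ideal experiment.** Draw independent vectors $W\sim\mathcal N(0,\eta BI_k)$ and $Z_1,\dots,Z_B\sim\mathcal N(0,I_k)$. A superscript $\perp$ denotes projection onto the $m$-dimensional space orthogonal to $W$. Let $e_i$ be the direction of $x_i^\perp$. If $x_i^\perp=0$, choose a unit vector in that space by a fixed rule. Within that space define
$$\mathcal T_i=\big\{z:\ \|z\|^2\ge(1-\eta)m,\ \ |\langle z,e_i\rangle|\le\eta\sqrt m\big\}.$$
Its Gaussian measure $p_0$ depends on neither $x_i$ nor $W$, and $p_0\ge1/2$ for large $k$.

Consider also the ball $\|x_i^\perp+z\|\le1$. On this ball,
$$\|z\|\le R+1,\qquad\varphi(z)\ge f_0:=(2\pi)^{-m/2}e^{-(R+1)^2/2},\qquad\|z\|\le|\langle z,e_i\rangle|+2.$$
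The last inequality shows that the ball is disjoint from $\mathcal T_i$ for large $k$. Let $f$ be $f_0$ times its volume. Then $\ln(1/f)=O_\eta(k\log k)$.

Call client $i$ *regular* in either of two cases:

- $Z_i^\perp\in\mathcal T_i$;
- $Z_i^\perp$ lies in the ball, and a fresh coin of bias $f_0/\varphi(Z_i^\perp)$ succeeds.

Put $L_i=0$ for a regular client, and $L_i=\max\{\|Z_i^\perp\|,R+1\}$ otherwise.

Given $W$, the $L_i$ are i.i.d., with a law that depends on neither $W$ nor the inputs. Indeed, rotation invariance fixes the joint law of $\|Z_i^\perp\|$ and $\mathbf 1\{Z_i^\perp\in\mathcal T_i\}$. The second case only moves mass $f$ from the value $R+1$ to the value $0$.

Let $\mathcal E$ be the event $\sum_i(200kL_i)^2\le\eta B$.

**Step 2: implementation.** The shared randomness contains $W$ and, independently, $(L_i)$ drawn conditionally on $\mathcal E$. Every client transmits its component along $W$ by Lemma 1, using $O_\eta(\log k)$ bits.

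For a regular client, $y=x_i^\perp+Z_i^\perp$ must have density
$$\frac{\varphi(y-x_i^\perp)\mathbf 1\{y-x_i^\perp\in\mathcal T_i\}+f_0\mathbf 1\{\|y\|\le1\}}{p_0+f}.\tag{7}$$
The client first sends $\rho=\lceil\|x_i^\perp\|^2\rceil$ in a field of $O_\eta(\log k)$ bits. Put $v=1+\rho/m$, and let $\psi$ be the density of $\mathcal N(0,vI_m)$. For $z\in\mathcal T_i$,
$$\ln\frac{\varphi(z)}{\psi(x_i^\perp+z)}=\frac m2\ln v+\frac{\|x_i^\perp\|^2+2\langle x_i^\perp,z\rangle-\rho\|z\|^2/m}{2v}\le\frac m2\ln v+\eta m.$$
Here we used $\rho/v\le m$ and $2\sqrt{\rho m}/v\le m$.

Put $M=v^{m/2}e^{\eta m}$, and take $\lceil2M\ln(1/f)\rceil$ shared proposals from $\psi$. The client accepts a proposal $y$ with probability
$$\frac{\varphi(y-x_i^\perp)\mathbf 1\{y-x_i^\perp\in\mathcal T_i\}}{M\psi(y)}.$$
Each is accepted with probability $p_0/M$, so all are rejected with probability at most $f\le f/(p_0+f)$.

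The client sends the first accepted index, or zero if there is none. It also replaces the index by zero according to an independent coin, chosen to make the total probability of zero exactly $f/(p_0+f)$. On receiving zero, the server samples uniformly from the unit ball. This realizes (7).

The total length is $\frac m2\log_2v+\eta m\log_2e+O_\eta(\log k)$. For large $k$ this meets the first claim of the lemma.

A client that is not regular draws $Z_i^\perp$ from its conditional law given $(W,L_i)$. The vector $x_i^\perp+Z_i^\perp\in\mathbb R^k$ has norm at most $2L_i$. By Lemma 4 with $g=1$, $D=k$ and $\alpha=1/(100k)$, two bits transmit it with additional error $\mathcal N(0,(200kL_i)^2I_k)$.

The server sums all decoded vectors and adds $W$. It also adds fresh Gaussian noise of variance $\eta B-\sum_i(200kL_i)^2$ in each coordinate. Its error therefore has the law of $V+G$ conditioned on $\mathcal E$, where
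$$V=W+\sum_iZ_i$$
and $G\sim\mathcal N(0,\eta BI_k)$ is independent of the ideal experiment.

**Step 3: the reserve suffices for every total error.** We claim that
$$\Pr(\mathcal E^c\mid V)\le\varepsilon':=(1+2^{k/2})e^{-B/k^4}\quad\text{almost surely}.\tag{8}$$

Write bars for averages over clients. We may realize $Z_i=\bar Z+G_i-\bar G$, where the $G_i$ are i.i.d. standard Gaussian vectors independent of $(\bar Z,W)$. Put
$$\Gamma=\bar Z-\frac W{\eta B}-\bar G.$$
The pair $(\Gamma,V)$ is jointly Gaussian with cross-covariance $I-I=0$, so $\Gamma$ is independent of $V$. Its covariance is $(2+1/\eta)I_k/B$. A standard Gaussian vector $\xi$ has $\mathbb Ee^{\|\xi\|^2/4}=2^{k/2}$, so
$$\Pr(\|\Gamma\|>1\mid V)\le2^{k/2}e^{-\eta B/12}.\tag{9}$$

Since $W^\perp=0$, we have $Z_i^\perp=G_i^\perp+\Gamma^\perp$. Let $\mathcal T_i^-$ be the set of points whose closed unit ball lies in $\mathcal T_i$. When $\|\Gamma\|\le1$,
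$$L_i\le L_i^*:=\big(\|G_i^\perp\|+R+1\big)\mathbf 1\{G_i^\perp\notin\mathcal T_i^-\}.$$
Given $(\bar Z,W)$, the $L_i^*$ are i.i.d. with a fixed law. Gaussian concentration gives $\Pr(G_i^\perp\notin\mathcal T_i^-)\le e^{-ck}$ for some $c=c(\eta)>0$ and all large $k$.

Take $\theta=\eta/(100k)$. Then
$$\mathbb Ee^{2\theta(\|G_i^\perp\|+R+1)^2}\le e^{4\theta(R+1)^2}(1-8\theta)^{-m/2}\le4.$$
By Cauchy–Schwarz, $\mathbb Ee^{\theta(L_i^*)^2}\le1+2e^{-ck/2}$. Chernoff's bound now gives, for large $k$,
$$\Pr\Big(\sum_i(200kL_i^*)^2>\eta B\ \Big|\ \bar Z,W\Big)\le\exp\Big(-B\Big[\frac{\eta^2}{4\cdot10^6k^3}-2e^{-ck/2}\Big]\Big)\le e^{-B/k^4}.$$
The vector $V$ is a function of $(\bar Z,W)$. Combining this bound with (9) proves (8).

**Step 4: the density ratio.** Unconditionally, $V+G\sim\mathcal N(0,(1+2\eta)BI_k)$. Conditioning on $\mathcal E$ multiplies its density by $\Pr(\mathcal E\mid V+G)/\Pr(\mathcal E)$. By (8), a version of this factor lies in $[1-\varepsilon',(1-\varepsilon')^{-1}]$ everywhere. Since $2\varepsilon'\le\varepsilon_B$, the second claim follows. ∎

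### E. Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Tile $\mathbb R^k$ by unit cubes centered at the integer points. Let $\gamma$ be standard Gaussian measure, and put $\varphi_Q=\varphi\mathbf 1_Q/\gamma(Q)$ for each cube $Q$.

Arrange the cubes in a tree rooted at the origin. The parent $Q^*$ of $Q$ is obtained by moving the last nonzero coordinate of its center one step toward zero. Then $\gamma(Q^*)\ge\gamma(Q)$.

Suppose that coordinate is the $l$-th. The subtree of $Q$ consists of the centers that agree with it before position $l$, lie at least as far out on the same side at position $l$, and are arbitrary afterward. In one dimension, the central cell has mass above $1/3$, and the tail starting at any other cell has at most twice that cell's mass. The subtree therefore has mass at most $3^k\gamma(Q)$.

Put $r=p-\varphi$, and let $m_Q$ be the integral of $r$ over the subtree of $Q$. Then $|m_Q|\le3^k\varepsilon\gamma(Q)$, and $m_Q=0$ at the root. Define
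$$r_Q=r\mathbf 1_Q-\Big(\int_Qr\Big)\varphi_Q+m_Q(\varphi_Q-\varphi_{Q^*}),$$
omitting the last term at the root. Each $r_Q$ has integral zero, is supported on $Q\cup Q^*$, and satisfies $|r_Q|\le(2+3^k)\varepsilon\varphi$. Moreover $\sum_Qr_Q=r$, because $m_Q$ minus the sum of its children's values equals $\int_Qr$. This sum is finite at each point.

Now set
$$\Pi(y,y')=\varphi(y)q(y'-y)+\sum_Qr_Q(y)\mathbf 1_Q(y').$$
Its marginals are $p$ and $\varphi*q$. For each $y'$, only one term of the sum is present. That term vanishes unless $\|y-y'\|\le2\sqrt k$, where $q$ is bounded below. Hence
$$\Pi(y,y')=\varphi(y)q(y'-y)\big(1+O_{k,\eta}(\varepsilon)\big).$$
Take $F=\Pi/(pq)-1$. ∎

*Proof of Lemma 7.* By symmetry, the law of the output $y$ of Lemma 5 depends only on the histogram $h_0$ of the inputs. There are at most $(B+1)^{|\mathcal A|}$ histograms.

For each histogram $h$, center the output at the corresponding sum, divide by $\sqrt{(1+2\eta)B}$, and apply Lemma 6. Returning to the original variables gives functions $F_h$ bounded by $C(k,\eta)\varepsilon_B$. They all perturb the same density $q$, now that of $\mathcal N(0,\eta(1+2\eta)BI_k)$.

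Using fresh shared randomness, draw independent uniform phases $\vartheta(a)\in\mathbb R/\mathbb Z$ for $a\in\mathcal A$. Client $i$ sends $\vartheta(x_i)$ by subtractive dithering on the circle, with $J=2k^2$ levels. The server obtains $\hat\vartheta_i=\vartheta(x_i)+\delta_i$ modulo one. The $\delta_i$ are i.i.d. uniform on $[-1/(2J),1/(2J)]$ and independent of $\vartheta$. Put
$$\zeta=\frac{\sin(\pi/J)}{\pi/J}\ge e^{-2/J^2},\qquad\hat I_h=\zeta^{-B}\cos\Big(2\pi\Big[\sum_i\hat\vartheta_i-\sum_ah(a)\vartheta(a)\Big]\Big).$$
Since $\mathbb Ee^{2\pi\mathrm i\delta_i}=\zeta$, orthogonality of characters gives $\mathbb E\hat I_h=\mathbf 1\{h=h_0\}$. Also $|\hat I_h|\le e^{B/(2k^4)}$.

The server draws its final output $y'$ from
$$q(y'-y)\Big(1+\sum_h\hat I_hF_h(y,y')\Big).$$
This function integrates to one by Lemma 6. The sum in it has absolute value at most
$$(B+1)^{|\mathcal A|}\,C(k,\eta)\,2^ke^{-B/(2k^4)},$$
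which is below one for large $B$. It is therefore a probability density for every realization of the messages.

The $\hat I_h$ are independent of $y$. Averaging over them leaves the kernel $q(1+F_{h_0})$, and Lemma 6 gives the stated Gaussian law. ∎

### F. Proof of the Upper Bound in Theorem 2

Fix $\eta\in(0,1/4]$ and then a large $k$. Pad the inputs with zeros and divide them into blocks of $k$ coordinates, which use independent randomness. A client processes each block $x$ as follows.

1. It sends a flag saying whether $\|x\|^2>k/\eta$. If so, it sends the nearest integer vector in signed unary code and subtracts it. This costs at most $\sqrt k\|x\|+3k\le4\sqrt\eta\|x\|^2$ bits. In either case the remainder has norm at most $\min\{\|x\|,\sqrt{k/\eta}\}$.
2. It rounds the remainder toward zero on the grid of spacing $\sqrt\eta/(100k)$. It sends the rounding residual with two bits by Lemma 4, taking $g=1$. This contributes error $\mathcal N(0,\eta I_k)$.
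3. The rounded vector lies in a finite set depending only on $k$ and $\eta$. The client sends it using Lemmas 5 and 7.

For $B\ge B_0(k,\eta)$, the sum of the decoded parts has error exactly $\mathcal N(0,v_\eta BI)$, where $v_\eta=(1+\eta)(1+2\eta)+\eta$. For large $k$, a block costs at most
$$\frac k2\log_2\Big(1+\frac{\|x\|^2}k\Big)+3\eta k+4\sqrt\eta\|x\|^2$$
bits. The messages are self-delimiting, so they can be concatenated and padded to a common length.

Apply this scheme to $\sqrt{v_\eta}\,x_i$, and divide its output by $\sqrt{v_\eta}$. This gives (1). By concavity of the logarithm,
$$b^*(B,d,P)\le(d+k)\Big[\frac12\log_2(1+v_\eta P)+3\eta\Big]+4\sqrt\eta\,v_\eta Pd.$$
The threshold $B_0$ does not depend on $d$. Divide by $d$, let $\min\{B,d\}\to\infty$, and then let $\eta\to0$. ∎

### G. Proof of Lemma 8 and of the Lower Bounds in Theorems 1 and 2

*The cost of accuracy.* Let $V_1,\dots,V_B$ be i.i.d. centered vectors, independent of $\omega$. Give client $i$ a centered admissible input $X_i$ that is a fixed function of $V_i$. Given $\omega$, the pairs $(V_i,M_i)$ are independent. Thus
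$$\hat V_i:=\mathbb E[V_i\mid M_1,\dots,M_B,\omega]=\mathbb E[V_i\mid M_i,\omega],$$
and $\mathbb E\langle\hat V_i,\hat V_j\rangle=0$ for $i\ne j$.

Unbiasedness and the variance bound give $\mathbb E\|Y\|^2\le B(\mathbb E\|X_1\|^2+d)$ and
$$B\,\mathbb E\langle X_1,V_1\rangle=\mathbb E\Big\langle Y,\sum_iV_i\Big\rangle=\mathbb E\Big\langle Y,\sum_i\hat V_i\Big\rangle.$$
By Cauchy–Schwarz, some client $i$ has
$$\mathbb E\|\hat V_i\|^2\ge\frac{(\mathbb E\langle X_1,V_1\rangle)^2}{\mathbb E\|X_1\|^2+d}.\tag{10}$$
For fixed length or expected prefix-free length, $b\ge I(V_i;M_i\mid\omega)$. Writing $h$ for differential entropy in bits, the Gaussian maximum-entropy bound gives
$$b\ge h(V_i)-\frac d2\log_2\frac{2\pi e\big(\mathbb E\|V_i\|^2-\mathbb E\|\hat V_i\|^2\big)}d.\tag{11}$$

First take $V_i$ standard Gaussian and $X_i=\sqrt{dP}\,V_i/\|V_i\|$. Since $\mathbb E\|V_i\|\ge d/\sqrt{d+1}$, the right side of (10) is at least $\frac P{1+P}\cdot\frac{d^2}{d+1}$. Then (11) gives the first bound in (3).

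Next take $X_i=V_i$ uniform on $[-\sqrt P,\sqrt P]^d$. Now (10) gives $\mathbb E\|V_i\|^2-\mathbb E\|\hat V_i\|^2\le d$, and (11) gives the second bound.

*The cost of exactness.* Set all inputs but the first to zero. For each message $w$ of the first client, let $Y_w(\omega)$ be the output divided by $\sqrt B$. The sum of the laws of the $Y_w$ has mass $2^b$. It dominates $\mathcal N(u,I_d)$ for every $\|u\|\le\sqrt{dP/B}$. Taking a supremum over a countable dense set gives
$$2^b\ge\int\sup_{\|u\|\le\sqrt{dP/B}}\varphi(y-u)\,dy.\tag{12}$$

Put $a=\sqrt{d\min\{P,1\}/B}\le\sqrt d$, and choose $u=ay/\|y\|$. For a standard Gaussian vector $\xi$, Jensen's inequality yields
$$b\ln2\ge a\,\mathbb E\|\xi\|-a^2/2\ge a\sqrt{d/2}-a^2/2\ge a\sqrt d/5.$$
This proves (4).

For $B=1$, the integrand in (12) is at least $(2\pi e)^{-d/2}$ on the ball of radius $\sqrt d(1+\sqrt P)$. Stirling's formula for the volume of this ball gives the single-client bound.

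*Conclusion.* The first bound in (3) is at least $dP/(4(1+P))$, and the second is at least $\frac d4\log_2(1+P)$ for $P\ge20$. Hence $b=\Omega(d\log(1+P))$ for all $P$. Together with (4) and the trivial bound $b\ge1$, this completes Theorem 1. Dividing the first bound in (3) by $d$ and letting $d\to\infty$ completes Theorem 2. ∎
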